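# Approximation thresholds of the single-source Soft-Capacitated Facility Location Problem on minor-closed graph classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single-source Soft-Capacitated Facility Location Problem, every customer is assigned to one site, and every site buys enough fixed-size production lines to carry its load. The classical reduction to the uncapacitated problem may waste one line per open site, and so loses a factor 2. We ask how much of this loss is necessary when the graph of admissible customer–site pairs is sparse. Demands, capacities and costs are arbitrary, and no triangle inequality is assumed. If the graph excludes a fixed minor, we show that, up to a factor $1+\epsilon$, half a line per open site is enough. This gives a polynomial-time $(3/2+\epsilon)$-approximation for every fixed $\epsilon>0$, with no capacity violation. Unless P = NP, no ratio below $3/2$ is possible on a class containing all the graphs $K_{2,r}$. Every other minor-closed class admits a polynomial-time approximation scheme. For a fixed number of sites, the ratio $3/2$ is attained exactly.

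**Key-words**: facility location, soft capacities, unsplittable demands, graph minors, dynamic programming.

## 1 Introduction

The single-source Soft-Capacitated Facility Location Problem (SCFLP) asks for an assignment of $n$ customers to $m$ sites, and for a number of production lines at each site, at minimum total cost of lines and connections. The usual approach goes back to Jain and Vazirani [10]. It replaces the staircase cost of a site by a fixed charge plus a linear charge, which gives an instance of the Uncapacitated Facility Location Problem (UFLP). This overestimates the cost by at most one line per open site, so a $\rho$-approximation for UFLP becomes a $2\rho$-approximation for SCFLP. Mahdian, Ye and Zhang [17] refined the argument to obtain ratio 2 in the metric case with unit demands. For general costs, Alfandari [1] avoided the reduction and lowered the ratio from $2H(n)$ to $(1+\epsilon)H(n)$, where $H(n)$ is the $n$-th harmonic number. His bound is asymptotically optimal unless P = NP [6].

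Production lines therefore cost nothing in the leading term when the location problem is as hard as Set Covering. We ask what they cost when the location problem is easy. Consider the graph that joins each customer to the sites allowed to serve it. UFLP is polynomial when this graph has bounded treewidth, in particular when $m$ is fixed. When the graph is planar, Baker's method [2] gives a Polynomial-Time Approximation Scheme (PTAS). The reduction then yields ratios 2 and $2+\epsilon$ for SCFLP, and we know of no better polynomial-time bounds for these classes.

The closest earlier work concerns soft-capacitated domination, introduced by Kao, Liao and Lee [14]. Its unsplittable version is the case of SCFLP in which each vertex of a graph is both a customer and a site, and can be served within its closed neighbourhood at no connection cost. Kao and Chen [11] gave an exact algorithm parameterized by treewidth and maximum capacity, and pseudo-polynomial approximation schemes for planar graphs. Kao and Lee [13] obtained a constant ratio on planar graphs; see also [12], which includes hardness results. Lampis [15] showed that rounded dynamic programs on tree decompositions handle several capacitated problems if capacities may be slightly exceeded. In SCFLP, however, the slightest excess costs a whole line. Splittable demands on paths and trees are studied in [18].

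We determine the approximation threshold of SCFLP for every minor-closed class of graphs, assuming P ≠ NP. There are three cases.

- If the class omits some complete bipartite graph $K_{2,r}$, as outerplanar graphs do, there is a PTAS.
- If it contains every $K_{2,r}$ but not every graph, as planar graphs do, the threshold is $3/2$.
- If it contains every graph, the threshold is asymptotically $\ln n$, by [1, 6].

Our contribution is the upper bounds in the first two cases, together with an exact ratio $3/2$ for fixed $m$. The lower bound $3/2$ is the classical Partition argument, for which we claim no novelty. The exponents of our running times depend on the class and on $\epsilon$, or on $m$. The graph describes admissible connections; we do not treat shortest-path costs in a sparse road network.

The main step is a structural result. An optimal solution can be modified so that the customers of each site consist of a set from a precomputed polynomial list, plus a remainder that fits with some room to spare. To make room, a site passes at most two customers to other sites. The transfers that require the receiver to be enlarged form a forest, so it suffices to enlarge one of its two colour classes. Treating a few items exactly and rounding the others is a familiar idea from knapsack schemes [9], and the forest recalls the rounding of Lenstra, Shmoys and Tardos [16].

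Section 2 states the problem, gives the lower bounds and introduces the reformulation. Section 3 reduces minor-closed classes to a subproblem of bounded treewidth, which is treated in section 4. The main theorem is derived in section 5.

## 2 Problem statement and reformulation

Let $I$ be the set of customers and $J$ the set of sites. Customer $i$ has an integer demand $d_i\ge1$. A line at site $j$ has an integer capacity $K_j\ge1$ and a rational cost $f_j\ge0$. The connection cost $c_{ij}$ is a non-negative rational, or $+\infty$ if $j$ may not serve $i$. Numbers are written in binary, and $\langle\mathcal I\rangle$ denotes the length of an instance $\mathcal I$. We write $d(L)=\sum_{i\in L}d_i$.

The *connection graph* $\Gamma$ is the bipartite graph on $I\cup J$ whose edges are the pairs with $c_{ij}<\infty$. Its neighbourhoods are denoted by $N(\cdot)$, and we assume that $N(i)\neq\emptyset$ for every customer. The problem is:

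$$\text{Minimize}\quad \sum_{j\in J}f_jy_j+\sum_{i\in I}c_{i\sigma(i)} \tag{1}$$

$$\text{s.t.}\quad d(\sigma^{-1}(j))\le K_jy_j\quad\text{for } j\in J, \tag{2}$$

$$\sigma(i)\in N(i),\qquad y_j\in\mathbf N. \tag{3}$$

For a solution $s=(\sigma,y)$, let $F(s)$ and $C(s)$ be the two sums in (1), and set

$$z(s)=F(s)+C(s),\qquad F_0(s)=\sum_{j:\,y_j>0}f_j .$$

Thus $F_0(s)\le z(s)$ is the cost of one line at each open site. The classical reduction charges $f_j(1+d(L)/K_j)$ to a site serving $L\ne\emptyset$. Solving the resulting UFLP exactly gives a solution of cost at most $z(s)+F_0(s)$ for every $s$. Our aim is to halve the second term.

**Definition 1.** An instance is *drawn on* a graph $G$ if its customers and sites are placed on vertices of $G$ so that:

(i) each vertex carries at most one customer and at most one site;

(ii) $c_{ij}<\infty$ only if $i$ and $j$ lie on equal or adjacent vertices.

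The drawing is part of the input. The *overlap* of an instance is the largest value of $|N(j)\cap N(w)|$ over distinct sites $j,w$.

Every instance is drawn on its own connection graph, and a capacitated domination instance is drawn on its input graph. If $G$ has no subgraph $K_{2,r}$, the overlap is at most $r+1$: two vertices have at most $r-1$ common neighbours, and each may itself carry a customer.

**Proposition 1.** *Unless P = NP, no polynomial-time algorithm for SCFLP has*

*(a) a ratio below $3/2$ on two-site instances drawn on the graphs $K_{2,r}$, $r\ge1$;*

*(b) a constant ratio below $2$ on instances in which every site has a private customer, that is, a customer that no other site may serve.*

**Proof.** All finite connection costs below are zero.

(a) Take a Partition instance [8] with $r$ positive integers of sum $2S$. On each of the two hubs of $K_{2,r}$, place a site with $f_j=1$ and $K_j=S+1$, and a private customer of demand 1. On the other vertices, place customers that may use either site and whose demands are the given integers. The optimum is 2 if a partition exists, and at least 3 otherwise.

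(b) We use the following result of [5]. For fixed $k\ge3$ and $\eta>0$, given a $k$-uniform hypergraph $(V,E)$ with vertex weights of sum 1, it is NP-hard to distinguish a minimum vertex cover weight of at most $1/(k-1)+\eta$ from one of at least $1-\eta$.

Make each vertex a site, with its weight as line cost, with line capacity $|E|$, and with a private customer of demand $|E|$. Make each hyperedge a customer of demand 1 that may use any of its vertices. A site needs two lines if it serves a hyperedge, and one otherwise. The optimum is therefore 1 plus the minimum weight of a vertex cover. The gap tends to 2 as $k\to\infty$ and $\eta\to0$. □

In case (b) all sites must open, so UFLP is trivial. An easy uncapacitated problem is therefore not enough to improve the factor 2, and the structure of the graph has to be used.

We now describe solutions whose feasibility can be checked with rounded numbers. Fix an integer $p\ge1$ and a number $0<\delta\le1/24$ such that $1/\delta$ is an integer. For $i\in N(j)$, let

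$$a_{ij}=\min_{w\in N(i)\setminus\{j\}}\bigl(c_{iw}+f_w\lceil d_i/K_w\rceil\bigr), \tag{4}$$

with $\min\emptyset=+\infty$. This is the cost of serving $i$ away from $j$ on lines of its own.

**Definition 2.** The *basic sets* of a site $j$ are the singletons of $N(j)$ and the sets

$$\{i\in N(j): a_{ij}\le b\},\qquad \{i\in N(j): c_{iw}\le g,\ d_i\le q\},$$

where $b,g,q$ are real numbers and $w\neq j$ is a site. A *reservation* of $j$ is either the empty set or a set

$$B=\bigl(N(j)\setminus(X_1\cup\dots\cup X_\ell)\bigr)\cup P,$$

where $X_1,\dots,X_\ell$ are basic, $\ell\le p^2$, $P\subseteq N(j)$ and $|P|\le p$. A solution $(\sigma,y)$ is *certified* if every site $j$ has a reservation $B$ such that

$$d(B)+\Bigl(1+\frac{\delta}{n}\Bigr)\,d\bigl(\sigma^{-1}(j)\setminus B\bigr)\le K_jy_j. \tag{5}$$

A site has at most $m(n+1)^2$ basic sets, so its reservations can be listed in time $\langle\mathcal I\rangle^{O(p^2)}$. Condition (5) counts the reserved demand exactly and requires a margin only on the rest.

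## 3 Decomposition heuristic and worst-case analysis

A minor-closed class is *proper* if it is not the class of all graphs. We use Dvořák's theorem on thin systems of overlays, for radius 1.

**Lemma 1.** [7] *For every proper minor-closed class $\mathcal G$ and every integer $k\ge1$, there are an integer $\tau$ and a polynomial-time algorithm with the following property. Given $G\in\mathcal G$, it returns a non-empty list of pairs $(G',h)$, where $G'$ has treewidth at most $\tau$ and $h:G'\to G$ is a homomorphism. Calling the elements of $h^{-1}(v)$ the copies of $v$, we have:*

*(i) in each pair, every vertex $v$ of $G$ has a principal copy, which is adjacent to a copy of each neighbour of $v$;*

*(ii) for every $v$, the average number of copies of $v$ over the list is at most $1+1/k$.*

For planar graphs this is Baker's construction [2]. Cut the breadth-first layers into bands of $2k$ layers, using each of the $2k$ possible offsets. Widen every band by one layer on both sides, and let $G'$ be the disjoint union of the subgraphs induced by the widened bands. Its treewidth is $O(k)$, and a given vertex has a second copy for at most two offsets.

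Let $\mathcal I$ be drawn on $G$. Each pair $(G',h)$ defines a *subproblem* $\mathcal I'$ as follows.

- A site is reproduced, with the same $f_j$ and $K_j$, on every copy of its vertex.
- A customer $i$ is placed only on the principal copy $x$ of its vertex.
- For each $j\in N(i)$, customer $i$ may use exactly one copy of $j$, chosen on $x$ or adjacent to $x$, at cost $c_{ij}$.

The connection graph of $\mathcal I'$ has treewidth at most $2\tau+1$: in each bag of a decomposition of $G'$, replace every vertex by the customer and the site that it carries. The overlap of $\mathcal I'$ is at most that of $\mathcal I$, since two copies of the same site share no customer.

**Algorithm 1** /Decomposition heuristic/

*Begin*

1. Compute the list of lemma 1.
2. *For* each pair $(G',h)$, solve $\mathcal I'$ approximately, then merge the copies of each site by adding their lines and uniting their customers.
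3. Output the cheapest solution obtained.

*End*

**Proposition 2.** *Let $\eta,\lambda\in[0,1]$. Suppose that on each subproblem, step 2 finds a solution of cost at most $(1+\eta)z(s')+\lambda F_0(s')$ for every solution $s'$ of that subproblem. Then, for every solution $s$ of $\mathcal I$, the output of algorithm 1 costs at most*

$$(1+\eta+3/k)\,z(s)+\lambda F_0(s).$$

**Proof.** Merging preserves feasibility and cost. Let $s=(\sigma,y)$, and let $\theta_j\ge1$ be the number of copies of site $j$. By lemma 1(ii), some pair in the list satisfies

$$\sum_{j:\,y_j>0}(\theta_j-1)f_j\le F_0(s)/k.$$

In its subproblem, assign each customer $i$ to its admissible copy of $\sigma(i)$. The load of an open site $j$ is split into at most $\theta_j$ parts, which together need at most $y_j+\theta_j-1$ lines. The resulting solution $s'$ satisfies

$$z(s')\le z(s)+F_0(s)/k,\qquad F_0(s')\le F_0(s)+F_0(s)/k.$$

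The claim follows from $1+\eta+\lambda\le3$ and $F_0(s)\le z(s)$. □

## 4 An approximation algorithm for the subproblem

Throughout this section, $\Gamma$ has treewidth at most $\kappa$, where $\kappa\ge1$, and

$$p\ge4\kappa/\delta. \tag{6}$$

We need three lemmas. The first is a weighted form of a standard edge count, the second shows that cheap certified solutions exist, and the third gives the dynamic program.

Given non-negative vertex weights $\omega$ in a simple graph, let $\omega^{(p)}(v)$ be the $p$-th largest weight among the neighbours of $v$, or 0 if $v$ has fewer than $p$ neighbours. At most $p-1$ neighbours of $v$ have weight greater than $\omega^{(p)}(v)$.

**Lemma 2.** *In a simple graph of treewidth at most $\kappa$, we have $\sum_v\omega^{(p)}(v)\le\delta\sum_v\omega(v)$.*

**Proof.** For $x\ge0$, set $U_x=\{v:\omega(v)>x\}$ and $V_x=\{v:\omega^{(p)}(v)>x\}$. Every vertex of $V_x$ has at least $p$ neighbours in $U_x$. The subgraph induced by $U_x\cup V_x$ has treewidth at most $\kappa$, hence at most $\kappa(|U_x|+|V_x|)$ edges. Therefore

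$$p|V_x|\le2\kappa(|U_x|+|V_x|).$$

Since $p\ge4\kappa$, we get $|V_x|\le(4\kappa/p)|U_x|\le\delta|U_x|$. Integrating over $x$ gives the result. □

**Lemma 3.** *Let $s=(\sigma,y)$ be a solution with $y_j=\lceil d(\sigma^{-1}(j))/K_j\rceil$ for all $j$, and let $O$ be its set of open sites. There are a forest $\Phi$ on $O$ and a number $\Delta\le4\delta z(s)$ with the following property. For every vertex cover $A\subseteq O$ of $\Phi$, there is a certified solution $s'=(\sigma',y')$ with*

$$y'_j=y_j+\mathbf 1_{j\in A}\lceil4\delta y_j\rceil+e_j, \tag{7}$$

*where the $e_j$ are integers in $[0,2d(I)]$, and*

$$\sum_jf_je_j\le\Delta,\qquad C(s')\le C(s)+\Delta. \tag{8}$$

*Moreover:*

*(i) if the overlap is less than $p$, then $\Phi$ has no edge;*

*(ii) if $m\le p$, then $\Delta\le4\delta C(s)$.*

**Proof.**

*Step 1: budgets and quotas.* We apply lemma 2 in three ways.

First, in $\Gamma$, give each customer $i$ the weight $c_{i\sigma(i)}$ and each site the weight 0. Let $\gamma_j$ be the resulting value $\omega^{(p)}(j)$.

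Second, contract every edge $i\sigma(i)$ of $\Gamma$ and remove loops and duplicate edges. The result is a graph on $J$ which is a minor of $\Gamma$, so its treewidth is at most $\kappa$. Give each site $w$ the weight $f_wy_w$, and let $\beta_j$ be the resulting value $\omega^{(p)}(j)$. Let $W_j$ be the set of neighbours $w$ of $j$ in this graph with $f_wy_w>\beta_j$. Then $W_j\subseteq O\setminus\{j\}$ and $|W_j|\le p-1$.

Third, fix $w\in O$. In $\Gamma$, give each customer $i\in\sigma^{-1}(w)$ the weight $d_i$ and every other vertex the weight 0. Let $q_{jw}$ be the resulting value $\omega^{(p)}(j)$.

Lemma 2 gives

$$\sum_j\gamma_j\le\delta C(s),\qquad \sum_j\beta_j\le\delta F(s),\qquad \sum_jq_{jw}\le\delta K_wy_w\quad(w\in O). \tag{9}$$

Set $\Delta=4\sum_j(\beta_j+\gamma_j)$, so that $\Delta\le4\delta z(s)$. If $m\le p$, every $\beta_j$ is zero, which proves (ii).

*Step 2: outlets and captive customers.* Fix $j\in O$. With respect to $j$, a customer $i\in N(j)$ has

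- *outlet $0$* if $a_{ij}\le\beta_j+\gamma_j$, where $0$ is a symbol distinct from all sites;
- *outlet $w$*, for $w\in W_j$, if $c_{iw}\le\gamma_j$ and $d_i\le q_{jw}$.

There are at most $p$ outlets, and the customers having a given outlet form a basic set. A customer of $N(j)$ with no outlet is *captive* for $j$.

We claim that at most $p(p-1)$ captive customers are assigned to sites other than $j$. Let $i$ be one of them, and let $w=\sigma(i)$. At most $p-1$ customers of $N(j)$ have $c_{i\sigma(i)}>\gamma_j$, so suppose that $c_{iw}\le\gamma_j$. The site $w$ is a neighbour of $j$ in the contracted graph. If $w\notin W_j$, then

$$a_{ij}\le c_{iw}+f_w\lceil d_i/K_w\rceil\le\gamma_j+f_wy_w\le\gamma_j+\beta_j,$$

and $i$ would have outlet 0. Hence $w\in W_j$. Since $i$ does not have outlet $w$, we have $d_i>q_{jw}$. For each $w$, at most $p-1$ customers of $N(j)\cap\sigma^{-1}(w)$ satisfy this inequality. The total is at most $(p-1)+(p-1)^2=p(p-1)$, as claimed.

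Let $Z_j$ be the set of customers that are captive for $j$ and assigned to $j$. It is obtained from $N(j)$ by removing at most $p$ outlet sets and at most $p(p-1)$ singletons. Consequently,

$$Z_j\cup P\ \text{ is a reservation of } j\ \text{ for every } P\subseteq N(j)\text{ with }|P|\le p. \tag{10}$$

*Step 3: the forest.* For each $j\in O$, choose one outlet for each customer of $\sigma^{-1}(j)\setminus Z_j$. Scan these customers by non-increasing demand, and stop as soon as a chosen outlet appears for the second time.

If this never happens, call $j$ *passive*. All these customers have then been scanned, and there are at most $p$ of them.

Otherwise call $j$ *active*. Let $\pi(j)$ be the repeated outlet, and let $u_j,v_j$ be the two scanned customers for which it was chosen, $v_j$ being the later one. Set $t_j=d_{v_j}$. At most $p+1$ customers have been scanned, $d_{u_j}\ge t_j$, and every unscanned customer of $\sigma^{-1}(j)\setminus Z_j$ has demand at most $t_j$.

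Draw an arc from $j$ to $\pi(j)$ for every active $j$ with $\pi(j)\ne0$. This digraph on $O$ has no loop, and its out-degrees are at most 1. Its cycles are therefore directed and vertex-disjoint. On each cycle, including those of length 2, *mark* one site $j$ of minimum $t_j$ and delete its outgoing arc. The remaining arcs, taken without orientation, form the forest $\Phi$.

If the overlap is less than $p$, then $q_{jw}=0$ for all $j\ne w$. As demands are positive, only outlet 0 can occur, which proves (i).

*Step 4: the new solution.* Let $A$ be a vertex cover of $\Phi$. Each site $j\in A$ gets $\lceil4\delta y_j\rceil$ more lines and releases no customer. Each active site $j\notin A$ releases $v_j$, and also releases $u_j$ unless $j$ is marked. A customer $i$ released by $j$ is handled in one of two ways.

- *Transfer.* If $\pi(j)\neq0$, it is assigned to $\pi(j)$.
- *Purchase.* If $\pi(j)=0$, it is assigned to a site $w$ attaining the minimum in (4), and $2\lceil d_i/K_w\rceil$ lines are added at $w$.

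Let $e_w$ be the number of lines added at $w$ by purchases. Then $e_w\le2d(I)$, and (7) holds. A customer released by $j$ has a new connection cost of at most $\beta_j+\gamma_j$, and the lines purchased for it cost at most $2(\beta_j+\gamma_j)$. Each site releases at most two customers, so (8) holds.

*Step 5: certification.* The arrival of a customer $i$ by purchase raises the left side of (5) by at most $2d_i$, and the right side by at least $2d_i$. It therefore suffices to check (5) with these arrivals and their lines left out. A site outside $O$ then has no customer, and $B=\emptyset$ works.

Let $w\in A$. Each site $j$ transfers at most two customers to $w$, each of demand at most $q_{jw}$. By (9), the load of $w$ is at most $(1+2\delta)K_wy_w$. Since $(1+\delta/n)(1+2\delta)\le1+4\delta$, condition (5) holds with $B=\emptyset$.

Now let $j\in O\setminus A$. Let $B$ consist of $Z_j$ and the scanned customers that $j$ has not released. There are at most $p$ of the latter, so $B$ is a reservation by (10). All customers of $B$ are still assigned to $j$.

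Suppose that $j$ receives a transfer from a site $j'$. Neither site is in $A$, so the arc from $j'$ to $j$ was deleted. Thus $j$ lies on a cycle, and $j'$ is the marked site of that cycle. It follows that $j'$ is unique, that $j$ is active and unmarked, and that the only customer received is $v_{j'}$, of demand $t_{j'}\le t_j$.

A passive $j$ therefore receives nothing. Its set of customers is exactly $B$, and (5) follows from (2).

An active $j$ either receives nothing and releases demand at least $t_j$, or receives at most $t_j$ and releases at least $2t_j$. Let $R$ be its new set of customers outside $B$. In both cases

$$d(B)+d(R)\le K_jy_j-t_j .$$

Every customer of $R$ has demand at most $t_j$, so $(\delta/n)\,d(R)\le t_j$. Adding these two inequalities gives (5). □

Numbers of lines can be exponentially large, so we restrict them to

$$Y=\{0\}\cup\bigl\{\lfloor(1+\delta)^\ell\rfloor:\ \ell=0,1,\dots,\lceil\log_{1+\delta}(4d(I))\rceil\bigr\}.$$

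Every integer $x\in[0,4d(I)]$ can be rounded up to an element of $Y$ that is at most $x+\lfloor\delta x\rfloor$. For $x\ge1$, take the least $\ell$ with $(1+\delta)^\ell\ge x$.

**Lemma 4.** *In time $\langle\mathcal I\rangle^{O(\kappa p^2)}$, one can compute a feasible solution whose cost is at most that of every certified solution with all $y_j\in Y$.*

**Proof.** Set $T=n+n^2/\delta$. A *label* of site $j$ is a pair $(B,y_j)$, where $B$ is a reservation, $y_j\in Y$, and $Q=K_jy_j-d(B)\ge0$. Under this label, the *size* of a customer $i\in N(j)$ is

$$\begin{cases}0&\text{if } i\in B,\\ \lceil Td_i/Q\rceil&\text{if } i\notin B\text{ and }Q>0,\\ +\infty&\text{otherwise.}\end{cases}$$

The *rounded problem* is to choose a label for each site and an edge of $\Gamma$ for each customer, so that the sizes assigned to each site sum to at most $T$. Its objective is (1).

Every solution of the rounded problem is feasible for SCFLP. Indeed, the customers assigned to $j$ outside $B$ have total demand at most $Q$, so the load of $j$ is at most $d(B)+Q=K_jy_j$.

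Conversely, take a certified solution with all $y_j\in Y$, and label each site as in (5). Let $R=\sigma^{-1}(j)\setminus B$. If $Q=0$, then $R$ is empty. Otherwise the sizes at $j$ sum to at most

$$n+\frac{T\,d(R)}{Q}\le n+\frac{T}{1+\delta/n}=T.$$

Hence this solution is feasible for the rounded problem.

It remains to solve the rounded problem exactly. Compute a nice tree decomposition of $\Gamma$ of width at most $\kappa$, with empty root and leaf bags, in which each edge is introduced once [3, 4]. A state at a node records:

- for each site in the bag, a label and the total size in $\{0,\dots,T\}$ of the chosen edges at that site in the subtree of the node;
- for each customer in the bag, a bit indicating whether one of its edges has been chosen in that subtree.

The value of a state is the least cost of the chosen edges and of the lines of the forgotten sites. The transitions are as follows.

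- An introduced site has any label and total size 0. An introduced customer has bit 0.
- An introduced edge $ij$ is either skipped or chosen. Choosing it changes the bit of $i$ from 0 to 1, adds the size of $i$ to the total of $j$, and costs $c_{ij}$.
- Forgetting a customer requires bit 1. Forgetting a site $j$ costs $f_jy_j$.
- At a join node, labels must agree, and totals, bits and values are added.

States with a total above $T$ or a bit above 1 are discarded. The value at the root is the optimum of the rounded problem, and a solution is recovered by backtracking. Since $1/\delta\le p$, each site has $\langle\mathcal I\rangle^{O(p^2)}$ possible labels and totals. Each node therefore has $\langle\mathcal I\rangle^{O(\kappa p^2)}$ states, which gives the running time. □

**Algorithm 2** /Approximation of the subproblem/

*Begin*

1. List the reservations of every site, and the set $Y$.
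2. Solve the rounded problem of lemma 4.
3. Output its assignment and its numbers of lines.

*End*

The budgets and the forest of lemma 3 appear only in the analysis.

**Proposition 3.** *Algorithm 2 runs in time $\langle\mathcal I\rangle^{O(\kappa p^2)}$. For every solution $s$, its output costs at most*

*(a) $(1+12\delta)z(s)+\tfrac12F_0(s)$;*

*(b) $(1+12\delta)z(s)$, if the overlap is less than $p$;*

*(c) $\tfrac32z(s)$, if $m\le p$.*

**Proof.** Removing unnecessary lines increases neither $z(s)$ nor $F_0(s)$, so we may assume that lemma 3 applies. Then $y_j\le d(I)$, and (7) gives $y'_j\le4d(I)$. Round every $y'_j$ up to $Y$. This preserves (5) and multiplies the cost by at most $1+\delta$. By lemma 4, it suffices to bound the cost of this rounded solution for one vertex cover $A$.

(a) Split $O$ into the two classes of a proper 2-colouring of $\Phi$, and let $A$ be one of them, chosen uniformly at random. Both classes are vertex covers, and every open site belongs to $A$ with probability $1/2$. By (7) and (8),

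$$\mathbf E\,z(s')\le z(s)+2\Delta+\frac12\sum_{j\in O}f_j(4\delta y_j+1)\le(1+10\delta)z(s)+\frac12F_0(s).$$

The right side is at most $2z(s)$, so rounding adds at most $2\delta z(s)$ in expectation. One of the two classes therefore gives (a).

(b) The forest has no edge, so we can take $A=\emptyset$. The rounded solution costs at most $(1+\delta)(1+8\delta)z(s)\le(1+12\delta)z(s)$.

(c) Choose $A$ as in (a), and write $\bar y_j=y'_j-e_j$.

If $y_j\le1$, then $\bar y_j\le2$ and $\mathbf E\,\bar y_j=\frac32y_j$. Since $\lfloor\delta(2+e_j)\rfloor\le e_j$, the rounded number of lines is at most $\bar y_j+2e_j$.

If $y_j\ge2$, the rounded number of lines is at most $(1+\delta)\bar y_j+2e_j$, and

$$(1+\delta)\,\mathbf E\,\bar y_j\le(1+\delta)\Bigl(y_j+2\delta y_j+\frac12\Bigr)\le\frac{25}{24}\cdot\frac43\,y_j\le\frac32y_j.$$

By (8), the expected cost of the rounded solution is at most $\frac32F(s)+C(s)+3\Delta$. By lemma 3(ii), $3\Delta\le12\delta C(s)\le\frac12C(s)$, which proves (c). □

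## 5 Conclusion

Propositions 1, 2 and 3 combine into the following theorem.

**Theorem 1.** *Fix a proper minor-closed class $\mathcal G$ and $\epsilon>0$. The following hold for single-source SCFLP, with deterministic algorithms and no capacity violation.*

*(i) On instances drawn on graphs of $\mathcal G$, one can find in polynomial time a solution of cost at most $(1+\epsilon)z(s)+\frac12F_0(s)$ for every solution $s$. This is a $(3/2+\epsilon)$-approximation. If $\mathcal G$ contains every $K_{2,r}$, no polynomial-time algorithm has a ratio below $3/2$ unless P = NP.*

*(ii) On instances drawn on graphs of $\mathcal G$ whose overlap is bounded by a constant, there is a PTAS. If $\mathcal G$ omits some $K_{2,r}$, this covers all instances drawn on graphs of $\mathcal G$.*

*(iii) On arbitrary instances with $m$ sites, ratio $3/2$ is achieved in time $\langle\mathcal I\rangle^{O(m^3)}$. For every fixed $m\ge2$, this ratio is optimal unless P = NP.*

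**Proof.** For (i), take $k=\lceil6/\epsilon\rceil$, $\tau$ as in lemma 1, $\kappa=2\tau+1$, $1/\delta=24\lceil1/\epsilon\rceil$ and $p=4\kappa/\delta$. Run algorithm 1, using algorithm 2 for the subproblems. Since $12\delta+3/k\le\epsilon$, propositions 2 and 3(a) give the upper bound.

For (ii), increase $p$ if necessary so that it exceeds the bound on the overlap. The subproblems inherit this bound, so propositions 2 and 3(b) apply with $\lambda=0$. If $K_{2,r}\notin\mathcal G$, no graph of $\mathcal G$ has a subgraph $K_{2,r}$, so the overlap is at most $r+1$.

For (iii), the bags $J\cup\{i\}$, $i\in I$, show that $\Gamma$ has treewidth at most $m$. Apply proposition 3(c) directly, with $\kappa=m$, $\delta=1/24$ and $p=96m$.

Both lower bounds follow from proposition 1(a), adding isolated sites if $m>2$. □

In particular, soft-capacitated domination with unsplittable demands has a $(3/2+\epsilon)$-approximation on planar graphs. It also has a PTAS on outerplanar graphs, which omit $K_{2,3}$. The planar bound is tight, because placing sites of line cost 3 on the remaining vertices in proposition 1(a) gives a domination instance with the same gap.

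Three questions remain open. The first is whether ratio exactly $3/2$ can be achieved on planar graphs. The second is whether part (iii) can be obtained in time $g(m)\langle\mathcal I\rangle^{O(1)}$ for some function $g$, as ratio 2 can by enumerating the sets of open sites. The third is whether ratio $3/2+\epsilon$ holds when connection costs equal demand times distance in a tree or a planar network. The connection graph is then complete, so lemma 2 would need a geometric substitute.
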